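\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\PG}{\operatorname{PG}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\wps}{w_{\mathrm p}}
\newcommand{\F}{\mathbb F}
\newcommand{\cone}{\mathcal K}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\defeq}{\triangleq}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}[Definition]{Example}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}

\begin{document}

\title{A Pseudo-Weight Bound of $\frac43(q+2)+c\sqrt q$ for\\
Non-Codeword Minimal Pseudo-Codewords\\ of $\PG(2,q)$, $q$ Even}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fundamental cone of the incidence matrix of $\PG(2,q)$, $q=2^s$.
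Vontobel and Smarandache proved the lower bound $\frac43(q+2)$ on the AWGNC
pseudo-weight of pseudo-codewords with entries in $\{0,1,2\}$, at least $q+2$
ones and at least one two. They conjectured a family of minimal
pseudo-codewords that comes within $O(\log q)$ of this bound. We prove that
every minimal pseudo-codeword that is not a multiple of a codeword, whatever
its entries, has pseudo-weight at least $\frac43(q+2)+c\sqrt q$, where $c>0$
is an absolute constant. If its entries lie in $\{0,1,2\}$, with exactly
$q+2$ ones and at least one two, the bound rises to $\frac{25}{16}(q+2)$. The
conjectured family has no member for any $q\ge16$.
\end{abstract}

\section{Introduction}

Let $q\defeq2^s$ with $s\ge1$, and let $\mathbf H$ be the incidence matrix of
the Desarguesian plane $\PG(2,q)$. The binary code with parity-check matrix
$\mathbf H$ has length $n\defeq q^2+q+1$, dimension $n-3^s-1$, and minimum
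distance
\[
  N\defeq q+2 .
\]
Its behavior under linear programming (LP) decoding is governed by the edges
of the fundamental cone of $\mathbf H$. The plane is self-dual, and it will be
convenient to index the \emph{coordinates by lines} and the \emph{checks by
points}. For $x\in\mathbb R^n$, a point $P$ and a set $B$ of lines, we write
$x(P)\defeq\sum_{\ell\ni P}x_\ell$ and $x(B)\defeq\sum_{\ell\in B}x_\ell$.

\begin{Definition}[\cite{KV,FWK}]
The \emph{fundamental cone} $\cone$ consists of the non-negative vectors
$\omega\in\mathbb R^n$ for which all the \emph{slacks}
\[
  \sigma(P,\ell)\defeq\omega(P)-2\omega_\ell\qquad(P\in\ell)
\]
are non-negative. Its elements are \emph{pseudo-codewords}, and the non-zero
vectors on its edges are \emph{minimal} pseudo-codewords. The pseudo-weight of
$\omega\ne0$ on the additive white Gaussian noise channel (AWGNC) is
$\wps(\omega)\defeq\norm{\omega}^2/\lVert\omega\rVert_2^2$.
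\end{Definition}

We call a minimal pseudo-codeword \emph{proper} if it is not a multiple of a
codeword, and we write $t_i$ for the number of entries equal to $i$. The least
pseudo-weight of a proper minimal pseudo-codeword, minus $N$, is the
\emph{pseudo-weight spectrum gap}~\cite{VSKTV}.

Vontobel and Smarandache~\cite[Th.~8]{VS} showed that
$\wps(\omega)\ge\frac43N$ if $\omega\in\cone$ has entries in $\{0,1,2\}$ with
$t_1\ge N$ and $t_2>0$; see also \cite{SV,SW}. Their version for integer
entries with maximum $m$ has the factor $m^2/(m^2-m+1)$, which tends to $1$.
They asked for weaker hypotheses, and conjectured that the lightest proper
minimal pseudo-codewords have only the entries $0,1,2$. They also
conjectured~\cite[Ex.~9]{VS} that for every $s$ there is a minimal
pseudo-codeword with such entries and with
\begin{equation}\label{eq:conj}
  t_1=q+2,\qquad t_2=q/2+s+1 .
\end{equation}
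Its pseudo-weight would be $\frac43N+O(\log q)$. Without any restriction on
the entries, Xia and Fu~\cite{XF} proved that the gap is positive, and a
construction of Smarandache and Wauer~\cite{SW} shows that it is less than
$3q$. For proper minimal pseudo-codewords with entries in $\{0,1\}$, a theorem
of Blokhuis, Sz\H onyi and Weiner~\cite{BSW} on sets without tangents gives
$\wps\ge q+1+\sqrt{q/6}$; see also \cite{WS}.

Our main result, Th.~\ref{th:main}, is that there is an absolute constant
$c>0$ such that, for all $q=2^s$, every proper minimal pseudo-codeword
satisfies
\[
  \wps(\omega)\ge\tfrac43(q+2)+c\sqrt q .
\]
So for minimal pseudo-codewords, which are the ones that matter for LP
decoding, the hypotheses on the entries can be dropped and the bound can be
raised. The bound of \cite{VS} also covers non-minimal vectors, and there it
can be attained: for $q=2,4$ one adds two codewords of weight $N$ that share
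half of their support.

\begin{Definition}
Let $B$ be a set of lines with indicator vector $\chi_B$, and put
$n_B(P)\defeq\chi_B(P)$. We let $Z(B)$ be the set of points with $n_B(P)$ odd,
and $\tau(B)$ the number of points with $n_B(P)=1$. We call $B$ \emph{even} if
$Z(B)=\emptyset$, that is, if $\chi_B$ is a codeword. A pseudo-codeword is
\emph{normalized} if $\norm\omega=N$. For $x\in[0,1]^n$ we put
$U(x)\defeq\sum_\ell x_\ell(1-x_\ell)$.
\end{Definition}

Since two lines meet in exactly one point,
\begin{equation}\label{eq:slack}
  \sum_{P\in\ell}\sigma(P,\ell)=\norm\omega-N\omega_\ell ,
  \qquad
  \sum_Px(P)^2=\Big(\sum_\ell x_\ell\Big)^2+q\sum_\ell x_\ell^2 .
\end{equation}
Hence a normalized $\omega$ lies in $[0,1]^n$, and
$\wps(\omega)=N^2/(N-U(\omega))$. The second identity gives
$\sum_Pn_B(P)(n_B(P)-2)=|B|(|B|-N)$, and therefore
\begin{equation}\label{eq:tangents}
  3|Z(B)|\le4\tau(B)+|B|(|B|-N).
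\end{equation}

In Sec.~\ref{sec:round} we develop a way of rounding real vectors to sets of
lines. Sec.~\ref{sec:bounds} uses it to prove the bound $\frac43N$ for all
proper minimal pseudo-codewords, with a remainder term that forces
near-extremal ones to be almost half-integral. Sec.~\ref{sec:structure} rules
out these vectors by an algebraic argument, and Sec.~\ref{sec:concl} lists
what remains open.

\section{Unsatisfied Checks and Rounding}\label{sec:round}

We identify each line with a linear form over $\F_q$ in $X=(X_0,X_1,X_2)$ and
put $R_B\defeq\prod_{\ell\in B}\ell$. Let $S$ be even. On a line outside $S$,
every zero of $R_S$ has even multiplicity. So $|S|$ is even, and for every
line $\ell$ we have
\[
  R_S|_\ell=\rho_\ell^2
\]
with a binary form $\rho_\ell$ of degree $|S|/2$, which is zero if and only if
$\ell\in S$.

For $S=\emptyset$, the next lemma is a slightly sharper form of an inequality
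that Sz\H onyi and Weiner proved with resultants
\cite{WS}, \cite[Lemma~2.5]{SzW}. We also need to discard the checks that meet
an even set $S$, and this costs only $|S|/2$.

\begin{Lemma}\label{lem:index}
Let $S$ be an even set, possibly empty, and let $D\defeq N-|S|/2$. Let $B$ be
any set of lines and $Z\defeq\{P\in Z(B): n_S(P)=0\}$. If some line contains
exactly $z$ points of $Z$, then $|Z|\ge z(D-z)$.
\end{Lemma}

\begin{proof}
We may assume $1\le z\le D-2$. Let the line be $\ell_0\colon X_0=0$, and
represent the points by vectors over $\F_q$, with $X_0=1$ off $\ell_0$. A
binary form of degree $q-1$ sums to zero over the points of $\PG(1,q)$. Apply
this to $\rho_\ell f|_\ell$, where $f$ is a form of degree $D-3$, and sum over
$\ell\in B$. With $c_P\defeq\sqrt{R_S(P)}$, which is non-zero on $Z$, we get
\begin{equation}\label{eq:relation}
  \sum_{P\in Z}c_Pf(P)=0 .
\end{equation}
Consider the matrix with entries $\sum_{P\in Z\setminus\ell_0}c_Pu(P)u'(P)$,
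where $u,u'$ run over the monomials in $X_1,X_2$ of degree at most $D-3$. Its
rank is at most $|Z|-z$. By \eqref{eq:relation}, the block with $\deg u=i-1$
and $\deg u'=j-1$ vanishes if $i+j<D-1$. If $i+j=D-1$, it equals
$V_i^{\mathsf T}\operatorname{diag}(c_P)V_j$, where $V_i$ is the $z\times i$
homogeneous Vandermonde matrix of $Z\cap\ell_0$. By Sylvester's inequality,
this block has rank at least
\[
  \min(i,z)+\min(j,z)-z=\min(i,j,z'),\qquad z'\defeq\min(z,D-1-z).
\]
The matrix is block anti-triangular, so
\[
  |Z|-z\ge\sum_{i=1}^{D-2}\min(i,D-1-i,z')=\sum_{t=1}^{z'}(D-2t)=z(D-1-z).
  \qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:cover}
In the setting of Lemma~\ref{lem:index}, suppose that $Z\ne\emptyset$. Let
$f\in\mathbb R^n$ be non-negative with $f(P)\ge1$ for all $P\in Z$, and let
$z$ be the largest value of $|Z\cap\ell|$ among the lines with $f_\ell>0$.
Then $z+\norm f\ge D$.
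\end{Corollary}

\begin{proof}
We have $z\ge1$ and $z(D-z)\le|Z|\le\sum_{P\in Z}f(P)\le z\norm f$.
\end{proof}

For $x\in[0,1]^n$, let $B_x$ be the random set that contains each line $\ell$
independently with probability $x_\ell$. Put
\[
  \delta(x)\defeq\mathbb E|Z(B_x)|+U(x),\qquad
  r(x)\defeq\sqrt{N^2/4-\delta(x)} ,
\]
the latter when $\delta(x)<N^2/4$. For a set $C$ of lines, let
$d(C)\defeq\max_\ell|Z(C)\cap\ell|$. The following proof combines the method
of conditional expectations with bit flipping. Lemma~\ref{lem:index} controls
how far the vector moves.

\begin{Lemma}\label{lem:round}
If $x\in[0,1]^n$ and $\delta(x)<N^2/4$, then there is a set $C$ of lines with
\[
  \norm{x-\chi_C}+d(C)\le N/2-r(x).
\]
\end{Lemma}

\begin{proof}
Fix a line $\ell$, and let $x^t$ be $x$ with $x_\ell$ replaced by $t$. Let
$Y\defeq|Z(B_{x^0})\cap\ell|$ and $y\defeq\mathbb EY$. Then $Y$ is a sum of
$q+1$ independent parities. The variance of a parity of independent bits is at
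most the sum of their variances, because $1-4\operatorname{Var}$ is
multiplicative. Thus $\operatorname{Var}Y\le U(x^0)$, and
Lemma~\ref{lem:index} with $S=\emptyset$ gives
\[
  \gamma\defeq\delta(x^0)-y(N-y)
  \ge\mathbb E[Y(N-Y)]+\operatorname{Var}Y-y(N-y)=0 .
\]
Now $\delta(x^t)=\delta(x^0)+t(q+1-2y)+t(1-t)$, that is,
\[
  N^2/4-\delta(x^t)=(N/2-y-t)^2-\gamma .
\]
Move $t$ from $x_\ell$ to $0$ if $y+x_\ell<N/2$, and to $1$ otherwise. As
$\gamma\ge0$, the value of $r$ increases by at least the distance moved. Doing
this for every line, we reach a set $C$ with
\[
  r(\chi_C)\ge r(x)+\norm{x-\chi_C}.
\]
Among all sets with this property, choose $C$ with $r(\chi_C)$ largest. Let
$z=|Z(C)\cap\ell|$. Lemma~\ref{lem:index} says that $|z-N/2|\ge r(\chi_C)$.
At the vector $\chi_C$, the quantity $y+x_\ell$ above equals $z$ if
$\ell\notin C$, and $N-z$ if $\ell\in C$. So if $z>N/2$, the move above flips
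$\ell$ and increases $r$ by at least $1$, contrary to the choice of $C$. Hence
$d(C)\le N/2-r(\chi_C)$.
\end{proof}

To estimate $\delta(x)$, we measure how badly $x$ violates the parity polytope
inequalities of \cite{FWK} at a point $P$. Write $a_+\defeq\max(a,0)$ and
\[
  v_P(x)\defeq\max_T\Big(1-\sum_{\ell\ni P}|x_\ell-(\chi_T)_\ell|\Big)_+ ,
\]
where $T$ runs over the sets consisting of an odd number of lines through $P$.

\begin{Lemma}\label{lem:parity}
For all $x\in[0,1]^n$ we have $\delta(x)\le N\,U(x)+\sum_Pv_P(x)^2$.
\end{Lemma}

\begin{proof}
It is enough to prove, for each $P$, that
\begin{equation}\label{eq:parity}
  \Pr[P\in Z(B_x)]\le\sum_{\ell\ni P}x_\ell(1-x_\ell)+v_P(x)^2 .
\end{equation}
We ignore all lines not through $P$. Suppose first that $\norm{x-\chi_T}\le1$
for some $T$ of odd size. The random variable $Y\defeq|B_x\triangle T|$ has
mean $\norm{x-\chi_T}$ and variance $\sum x_\ell(1-x_\ell)$, and it is even
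when $|B_x|$ is odd. So the left side of \eqref{eq:parity} is at most
$\mathbb E(Y-1)^2$, which is at most the right side.

Otherwise $x$ lies in the polytope $\{v_P=0\}$. There, the right side of
\eqref{eq:parity} minus the left side is concave in each coordinate. We can
thus move the coordinates, one at a time, to an end of their feasible
intervals without increasing this difference. We arrive either at the first
case or at a binary vector of even weight, where both sides vanish.
\end{proof}

\section{Bounds on the AWGNC Pseudo-Weight}\label{sec:bounds}

Minimality enters this section only through the following lemma.

\begin{Lemma}\label{lem:face}
Let $\omega$ be a normalized proper minimal pseudo-codeword, and let $C$ be an
even set with $E\defeq\norm{\omega-\chi_C}\le\frac23N$. Put $k\defeq|C|-N$ and
$m\defeq N-\omega(C)$, so that $E=k+2m$. Then there is a set $C_0\subseteq C$
with
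\[
  |C_0|\ge N-k/2\qquad\text{and}\qquad
  \sum_{\ell\in C_0}\big(\omega_\ell-\tfrac13\big)_+\le m .
\]
\end{Lemma}

\begin{proof}
As $E<N$, the set $C$ is non-empty, and so $0\le k<N$. A line $\ell\notin C$
has at least $q+1-|C|/2$ points on no line of $C$. At each of them, the other
lines have total mass at least $\omega_\ell$. Counting $\ell$ as well, we get
$\omega_\ell(N-k)\le2m=E-k\le\frac23(N-k)$. Thus $\omega_\ell\le\frac23$ for
$\ell\notin C$.

Suppose that $\omega_\ell>\frac13$ for all $\ell\in C$. The slack of $\chi_C$
at $(P,\ell)$ is positive only if $\ell\notin C$ and $n_C(P)\ge2$, or
$\ell\in C$ and $n_C(P)\ge4$. In both cases the slack of $\omega$ is positive
too. Hence $\omega-\varepsilon\chi_C\in\cone$ for small $\varepsilon>0$, and
by minimality $\omega$ is a multiple of $\chi_C$. This was excluded.

So some $\ell_0\in C$ has $\omega_{\ell_0}\le\frac13$. Since
$\sum_{P\in\ell_0}(n_C(P)-2)=k$, at least $q+1-k/2$ points of $\ell_0$ have
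$n_C(P)=2$. Let $C_0$ consist of $\ell_0$ and the second lines of $C$ through
these points. For such a line $\ell$, the difference
$\omega_\ell-\omega_{\ell_0}$ is at most the mass of the lines outside $C$
through $\ell\cap\ell_0$. These masses add up to at most $m$.
\end{proof}

For a normalized $\omega$ we define
\[
  e_\ell\defeq\min(\omega_\ell,1-\omega_\ell),\qquad
  \theta_\ell\defeq|\omega_\ell-\tfrac12|,\qquad
  G(\omega)\defeq\sum_\ell e_\ell\theta_\ell^2 .
\]
Note that $G(\omega)=0$ exactly when all entries lie in $\{0,\frac12,1\}$.

\begin{Theorem}\label{th:stab}
Every normalized proper minimal pseudo-codeword satisfies
\[
  U(\omega)\ge\frac N4+\frac{G(\omega)}{60}.
\]
In particular, $\wps(\omega)\ge\frac43(q+2)$.
\end{Theorem}

\begin{proof}
Write $U=U(\omega)$ and $G=G(\omega)$, and suppose that $U<N/4+G/60$. We push
the entries away from $\frac12$, round the result, and contradict
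Lemma~\ref{lem:face}.

Let $L_+$ be the set of lines with $\omega_\ell>\frac12$, and $L_-$ its
complement. Put $\Delta_\ell\defeq2e_\ell\theta_\ell$, and let $G_\pm$ and
$\Sigma_\pm$ be the sums of $e_\ell\theta_\ell^2$ and of $\Delta_\ell$ over
$L_\pm$. Termwise comparison gives $G\le U/4$ and $\sum e_\ell\le2U$. The
first of these yields $U<\frac{60}{239}N$. The Cauchy--Schwarz inequality and
the bound $(2a-1)(1-a)\le a/5$ now give
\begin{equation}\label{eq:sums}
  \Sigma_\pm^2\le8UG_\pm\le2.01\,NG_\pm,\qquad
  \sum_{\ell\in L_\pm}\Delta_\ell^2\le2G_\pm,\qquad
  \Sigma_+\le N/5 .
\end{equation}
Define $x,y\in[0,1]^n$ by
\[
  x_\ell=y_\ell=\omega_\ell+\Delta_\ell\quad(\ell\in L_+),\qquad
  y_\ell=\omega_\ell,\quad x_\ell=\omega_\ell-\Delta_\ell/60\quad(\ell\in L_-).
\]

\emph{Step 1: one check.} We claim that
\begin{equation}\label{eq:local}
  v_P(y)^2\le\sum_{\ell\in L_+,\ \ell\ni P}
  \Big(\Delta_\ell^2+\tfrac72\theta_\ell^2\,\sigma(P,\ell)\Big).
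\end{equation}
Let $v\defeq v_P(y)>0$ be attained at $T$. If $T=\{\ell\}$, then
$\sigma(P,\ell)\ge0$ gives $v\le y_\ell-\omega_\ell$, and we are done.
Otherwise, label three lines of $T$ by $1,2,3$ and let $I$ be the set of those
that lie in $L_+$. Put $\alpha\defeq\omega_1+\omega_2+\omega_3-2$ and
$\Theta\defeq\sum_{i\in I}\theta_i$. Then
\[
  v\le y_1+y_2+y_3-2=\alpha+\sum_{i\in I}2e_i\theta_i ,\qquad
  \sigma_i\defeq\sigma(P,i)\ge(\alpha+2e_i)_+\quad(i\in I).
\]
Moreover $\Theta\ge\alpha+\frac12$, with equality if $|I|=3$.

If $\alpha<0$, then $\Theta\le1$, so
$v\le\sum_I\theta_i(\alpha+2e_i)_+$. Since $(\alpha+2e_i)_+\le1$, this gives
$v^2\le3\sum_I\theta_i^2\sigma_i$.

If $\alpha\ge0$, then $\sum_Ie_i\le1-\alpha\le1$ and
$2\alpha\le(\alpha+\frac12)^2\le\Theta^2\le3\sum_I\theta_i^2$. Therefore
\[
  v\le\Big(\tfrac32\sum_I\alpha\theta_i^2\Big)^{1/2}
      +\Big(2\sum_I2e_i\theta_i^2\Big)^{1/2},
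\]
and Cauchy--Schwarz gives
$v^2\le\frac72\sum_I\theta_i^2(\alpha+2e_i)\le\frac72\sum_I\theta_i^2\sigma_i$.
This proves \eqref{eq:local}.

\emph{Step 2: all checks.} Put $Q\defeq\sum_{L_+}\Delta_\ell^2$. By
\eqref{eq:local}, \eqref{eq:slack} and \eqref{eq:sums},
\[
  \sum_Pv_P(y)^2\le N\big(Q+\tfrac72G_+\big)\le\tfrac{11}2NG_+ .
\]
We have $v_P(x)\le v_P(y)+(y-x)(P)$. Again by \eqref{eq:slack} and
\eqref{eq:sums}, $\sum_P(y-x)(P)^2\le5NG_-/3600$. Using
$(a+b)^2\le\frac{23}{22}a^2+23b^2$, we obtain
\[
  \sum_Pv_P(x)^2\le N\big(Q+\tfrac{15}4G_++\tfrac{115}{3600}G_-\big).
\]
On the other hand, $\omega_\ell(1-\omega_\ell)=\frac14-\theta_\ell^2$ shows
that $U(x)\le U-4G_+-Q-\frac1{15}G_-$. Lemma~\ref{lem:parity} now gives
\[
  \delta(x)\le N\big(U-\tfrac14G_+-\tfrac1{30}G_-\big)
  <\frac{N^2}4-N\big(\tfrac7{30}G_++\tfrac1{60}G_-\big).
\]
So $r\defeq r(x)$ is defined, and \eqref{eq:sums} yields $r>\Sigma_+/3$ and
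$r>\Sigma_-/11$. In particular, $\norm{x-y}=\Sigma_-/60\le r/4$.

\emph{Step 3: rounding.} Take $C$ from Lemma~\ref{lem:round}, and put
$E\defeq\norm{\omega-\chi_C}$ and $E'\defeq\norm{y-\chi_C}$. Then
\[
  E'+d(C)\le\frac N2-\frac34r<\frac N2-\frac{\Sigma_+}4,
  \qquad E\le E'+\Sigma_+ .
\]
It follows that
\begin{equation}\label{eq:close}
  E+d(C)<\tfrac{13}{20}N\qquad\text{and}\qquad3E'+E<2N .
\end{equation}
Let $f_\ell\defeq1-\frac23\omega_\ell\ge\frac13$ for $\ell\in C$, and
$f_\ell\defeq\omega_\ell$ otherwise. Clearly $f(P)\ge1$ if $n_C(P)\ge3$. If
$\ell$ is the only line of $C$ through $P$, then
$f(P)\ge f_\ell+\omega_\ell\ge1$. Since $d(C)+\norm f\le d(C)+E+N/3<N$,
Cor.~\ref{cor:cover} with $S=\emptyset$ shows that $C$ is even.

By \eqref{eq:close}, Lemma~\ref{lem:face} applies; let $k,m,C_0$ be as there.
Every line satisfies $y_\ell\le\frac13+\frac53(\omega_\ell-\frac13)_+$. For
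$\ell\in L_+$ this is the inequality
$\theta-2\theta^2\le\frac23(\theta+\frac16)$, which holds for all real
$\theta$. Hence
\[
  E'\ge m+\sum_{\ell\in C_0}(1-y_\ell)
  \ge m+\tfrac23\big(N-\tfrac k2\big)-\tfrac53m=\tfrac23N-\tfrac13E ,
\]
which contradicts \eqref{eq:close}.
\end{proof}

\section{The Structure of Near-Extremal Pseudo-Codewords}
\label{sec:structure}

A normalized vector that nearly attains $\frac43N$ in Th.~\ref{th:stab} has
about $N$ entries near $\frac12$ and about $N/2$ entries near $1$. We will see
that it is then close to the average of two codewords. The difficulty is to
divide the entries near $\frac12$ between them.

\begin{Definition}
Let $S$ be an even set. A set $A$ of lines is \emph{even off $S$} if it is
disjoint from $S$ and $n_A(P)$ is even at every point with $n_S(P)=0$.
\end{Definition}

In the next two proofs, forms have coefficients in $\overline{\F}_q$, and the
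points of $\PG(2,q)$ are called rational. Let $X^q\defeq(X_0^q,X_1^q,X_2^q)$
and
\[
  R_0\defeq X_0^qX_1X_2+X_0X_1^qX_2+X_0X_1X_2^q,\qquad
  M\defeq\nabla R_0=X\times X^q .
\]
The vector $M$ vanishes exactly at the rational points, so its entries have no
common factor. It transforms like a gradient under $\mathrm{SL}_3(\F_q)$. If
$X$ lies on a line $\ell$ of $\PG(2,q)$, then so does $X^q$. Hence
\[
  M|_\ell=m_\ell\,\nabla\ell ,
\]
where $m_\ell$ is a binary form of degree $q+1$ with a simple zero at each
rational point of $\ell$. In particular, $R_0|_\ell$ has zero differential and
is a square. (Curves on which a form becomes a square in characteristic $2$
were related to binary codes by Shimada~\cite{Sh}.)

The next lemma is a relative of Segre's lemma of tangents and of the envelope
that it attaches to an arc; see \cite{Hi}.

\begin{Lemma}\label{lem:segre}
Let $S$ be even, possibly empty, and let $A\ne\emptyset$ be even off $S$.
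There is a form $\beta$ of degree $|A|+|S|/2-N$ such that
$\beta\,m_a=\rho_a\cdot(R_A/a)$ on every line $a\in A$.
\end{Lemma}

\begin{proof}
On $a$, put $\beta_a\defeq\rho_a(R_A/a)/m_a$. Its order at a rational point
$P$ is $n_S(P)/2+n_A(P)-2\ge0$, so it is a non-zero binary form of the stated
degree $b$. It is enough to show that the $\beta_a$ define a section of
$\mathcal O(b)$ on the curve $R_A=0$. Such a section lifts to a form, since
line bundles on $\mathbb P^2$ have no first cohomology.

The question is local at a point $P$ with $\nu\defeq n_A(P)\ge2$. Choose
coordinates with $P=(1:0:0)$, and put $X=(1,x,y)$. Functions on the $\nu$
lines through $P$ that all vanish to order at least $\nu-1$ come from one
function regular at $P$. Indeed, the product of the other $\nu-1$ linear forms
has order $\nu-1$ on a given line and vanishes on the rest. This settles the
case $n_S(P)>0$.

If $n_S(P)=0$, then $\nu$ is even. Let $R$ be the part of $R_A$ of degree
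$\nu$ in $x,y$. Euler's identity gives $\partial_xR=y\Gamma$ and
$\partial_yR=x\Gamma$ for a form $\Gamma$ of degree $\nu-2$. On $a$ we have
$\beta_aM=\rho_a\nabla R_A$, and so
\[
  \beta_a\,(y+y^q)=\rho_a\,\partial_xR_A,\qquad
  \beta_a\,(x+x^q)=\rho_a\,\partial_yR_A .
\]
Thus $\beta_a-\sqrt{R_S(P)}\,\Gamma$ vanishes to order at least $\nu-1$ on
each $a\in A$ through $P$, and the previous paragraph applies.
\end{proof}

\begin{Theorem}\label{th:ext}
Let $S$ be an even set of size $N+k$ with $0\le k\le\sqrt q/2$, and let $A$ be
even off $S$. Then $A\cup S_1$ is even for some $S_1\subseteq S$.
\end{Theorem}

\begin{proof}
We may assume $A\neq\emptyset$. We attach a quadratic polynomial to $(A,S)$,
show that it factors, and read off $S_1$ from a factor.

\emph{Step 1: the set $S$.} Apply Lemma~\ref{lem:segre} to the pair
$(S,\emptyset)$ in place of $(A,S)$. We get a form $\gamma$ of degree $k$ with
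$\nabla R_S=\gamma M$ on every line of $S$. Both sides have degree $|S|-1$, so
they agree identically. Comparing mixed partial derivatives gives
$\nabla\gamma\times M=0$. The entries of $M$ are coprime and of degree greater
than $k$, so $\nabla\gamma=0$. Thus $\gamma=h^2$, and
$\nabla(R_S+h^2R_0)=0$. Consequently there is a form $g$ with
\[
  R_S=h^2R_0+g^2 .
\]
On a line of $S$, the form $h^2$ vanishes only at rational points $P$, and its
order there is $n_S(P)-2$. In particular, $n_S(P)\le k+2$. Some entry of $M$
has multiplicity $1$ at $P$, so $\nabla R_S=h^2M$ gives
$\mult_Ph^2\ge n_S(P)-2$. Therefore every factor $\psi$ of $h$ meets every
line of $S$ through $P$ with intersection number exactly $\mult_P\psi$.

\emph{Step 2: the polynomial.} Take $\beta$ from Lemma~\ref{lem:segre} for
$(A,S)$, and put
\[
  \Phi(Y)\defeq Y^2+R_Ah\,Y+\beta^2R_0+\beta R_Ag .
\]
This is homogeneous when $Y$ has degree $|A|+k/2$. For a line $\ell$, write
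$R_0=\zeta_\ell^2+\ell T_\ell$. On $\ell$ we have $T_\ell=m_\ell$ and
$h\zeta_\ell+g=\rho_\ell$. From
\[
  \Phi(\beta\zeta_\ell)
  =\beta\big(\beta\ell T_\ell+R_A(h\zeta_\ell+g)\big)
\]
and the defining property of $\beta$, we see that
\begin{equation}\label{eq:div}
  \ell\mid\Phi(\beta\zeta_\ell)\quad(\ell\in S),\qquad
  a^2\mid\Phi(\beta\zeta_a)\quad(a\in A).
\end{equation}

\emph{Step 3: $\Phi$ is reducible.} Suppose not. Then $\Phi=0$ is an integral
double cover of $\mathbb P^2$; let $\pi\colon\mathcal X\to\mathbb P^2$ be its
normalization. A normal surface is Cohen--Macaulay, so $\pi$ is flat and
$\pi_*\mathcal O_{\mathcal X}/\mathcal O$ is a line bundle $\mathcal O(-j)$.
The extension splits because $H^1(\mathcal O(j))=0$. Hence $\mathcal X$ has an
equation
\[
  \xi^2+\lambda\xi+\mu=0
\]
with forms $\lambda,\mu$ of degrees $j$ and $2j$, and $j>0$ because
$\mathcal X$ is integral. Each section of each $\pi^*\mathcal O(i)$ can be
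written as $f_0+f_1\xi$ with forms $f_0,f_1$, and its trace is $f_1\lambda$.

By \eqref{eq:div}, for each $a\in A$ the element $(Y+\beta\zeta_a)/a$
satisfies a monic equation whose coefficients are forms. So it is such a
section, and its trace is $R_Ah/a$. The forms $R_A/a$ have no common factor,
whence $\lambda\mid h$ and $j\le k/2$.

Next write $Y=f_0+f_1\xi$. Then $f_1=R_Ah/\lambda$, and
$\Phi(f_0+f_1t)=f_1^2(t^2+\lambda t+\mu)$ identically in $t$. No line
$\ell\in S$ divides $f_1$. So by \eqref{eq:div}, the polynomial
$t^2+\lambda t+\mu$ has a rational function on $\ell$ as a root, and since the
polynomial is monic, this root is a binary form $\xi_\ell$.

Let $\psi$ be an irreducible factor of $\lambda$, and let $\mathcal P$ be the
set of zeros of $\psi$ on the lines of $S$. By Step~1, each $P\in\mathcal P$
is rational and has $n_S(P)\ge4$. Differentiate
$\xi_\ell^2+\lambda\xi_\ell+\mu=0$ along two lines of $S$ through $P$. Since
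$\lambda(P)=0$ and $\xi_\ell(P)^2=\mu(P)$, we find that
$\sqrt{\mu(P)}\,\nabla\lambda(P)+\nabla\mu(P)=0$. So the three forms
\[
  Q_i\defeq\mu\,(\partial_i\lambda)^2+(\partial_i\mu)^2,
\]
of degree $4j-2\le2k-2$, vanish on $\mathcal P$. The surface $\mathcal X$ is
singular above every common zero of $\lambda,Q_0,Q_1,Q_2$. Being normal, it
has finitely many singular points, so $\psi$ does not divide some $Q_i$.
B\'ezout's theorem, applied to $(\psi,R_S)$ and to $(\psi,Q_i)$, now gives
\[
  (N+k)\deg\psi=\sum_{P\in\mathcal P}n_S(P)\mult_P\psi
  \le(k+2)(2k-2)\deg\psi .
\]
Thus $q+6\le2k^2+k$, contrary to $k\le\sqrt q/2$.

\emph{Step 4: the factors.} By Step~3 and Gauss's lemma,
\[
  \Phi(\beta Y)/\beta=\beta(Y^2+R_0)+R_A(hY+g)=(\beta_1Y+g_1)(\beta_2Y+g_2)
\]
with polynomials $\beta_i,g_i$. Substituting $Y=\sqrt{R_0}$ and squaring, we
get $R_A^2R_S=F_1F_2$, where $F_i\defeq\beta_i^2R_0+g_i^2$. Note that
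$\nabla F_i=\beta_i^2M$. If $a^2\mid F_i$ for some $a\in A$, then $a$ divides
$\beta_i$ and hence $\beta$, whereas $\beta|_a\ne0$. So $F_1$ is a non-zero
scalar multiple of $R_C$, where $C=A\cup S_1$ and $S_1\subseteq S$.

Finally, $X\cdot M=X^q\cdot M=0$, and so
$X\cdot\nabla R_C=X^q\cdot\nabla R_C=0$. The first equation says that $|C|$ is
even, and the second that $\sum_{\ell\in C}\ell^{\,q-1}=0$. At a rational
point $P$, this sum equals $|C|-n_C(P)$ modulo $2$. Hence $C$ is even.
\end{proof}

For $k=0$, Th.~\ref{th:ext} amounts to saying that the checks avoiding a
minimum-weight codeword have binary rank $3^s-2^s$. Carpenter~\cite{Ca} proved
this for codewords that come from regular hyperovals.

\begin{Theorem}\label{th:type}
Let $\omega\in\cone$ have entries in $\{0,1,2\}$, with $t_1=q+2$ and $t_2>0$.
If $t_2<\frac34(q+2)$, then $\omega$ is the sum over $\mathbb R$ of two
distinct non-zero codewords. In particular, if $\omega$ is minimal, then
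\[
  t_2\ge\tfrac34(q+2)\qquad\text{and}\qquad
  \wps(\omega)\ge\tfrac{25}{16}(q+2).
\]
\end{Theorem}

\begin{proof}
Let $S$ and $A$ be the sets of lines with entries $1$ and $2$, and suppose
that $|A|<\frac34N$. By \eqref{eq:slack}, the slacks $2n_A(P)+n_S(P)-4$ along
a line of $A$ add up to $2|A|-N<N/2$.

Let $z$ be the largest number of points of $Z(S)$ on a line of $A$. These
points have odd slack, so $z<N/2$. The cone inequalities force $n_A(P)\ge2$
when $n_S(P)=1$, and thus $2\tau(S)\le z|A|$. Lemma~\ref{lem:index} and
\eqref{eq:tangents} give
\[
  3z(N-z)\le3|Z(S)|\le4\tau(S)\le2z|A| .
\]
If $z>0$, this implies $|A|>\frac34N$. So $z=0$, and $S$ is even.

A point with $n_S(P)=0$ and $n_A(P)$ odd has $n_A(P)\ge3$, hence slack at
least $2$. A line of $A$ therefore contains fewer than $N/4$ such points. By
Cor.~\ref{cor:cover} with $f=\chi_A/3$ and $D=N/2$, there are none at all. So
$A$ is even off $S$, and Th.~\ref{th:ext} provides an even set $C=A\cup S_1$.
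Then $\omega=\chi_C+\chi_{C\triangle S}$.

The last claim holds because $\wps(\omega)=(N+2t_2)^2/(N+4t_2)$ increases with
$t_2$.
\end{proof}

\begin{Example}
The type \eqref{eq:conj} satisfies $t_2\ge\frac34(q+2)$ only if $4s\ge q+2$,
that is, only if $q\le8$. So for $q\ge16$ there is no minimal pseudo-codeword
of this type. For $q=2$ and $q=4$, the minimal pseudo-codewords in
\cite[Ex.~9]{VS} have $t_2=3$ and $t_2=5$, the least values that
Th.~\ref{th:type} allows. The first has pseudo-weight
$6.25=\frac{25}{16}\cdot4$.
\end{Example}

For the main result we use the stability theorem of Weiner and
Sz\H onyi~\cite{WS}, in dual form: if $q>16$ is even and
\[
  |Z(B)|<(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor),
\]
then there is an even set $S$ with $|B\triangle S|=\lceil|Z(B)|/(q+1)\rceil$.

\begin{Theorem}\label{th:main}
There is an absolute constant $c>0$ such that, for every $q=2^s$, every
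minimal pseudo-codeword $\omega$ of $\cone$ that is not a multiple of a
codeword satisfies
\[
  \wps(\omega)\ge\tfrac43(q+2)+c\sqrt q .
\]
\end{Theorem}

\begin{proof}
Normalize $\omega$ and put $\kappa\defeq U(\omega)-N/4$. By
Th.~\ref{th:stab},
\[
  0\le G(\omega)\le60\kappa,\qquad
  \wps(\omega)=\frac{N^2}{\frac34N-\kappa}\ge\frac43N+\frac{16}9\kappa .
\]
If $\kappa=0$, then $2\omega$ has entries in $\{0,1,2\}$ with $t_1=N$ and
$t_2=N/2$, which Th.~\ref{th:type} excludes. So $\kappa>0$. Each cone has
finitely many edges. Hence, if the theorem fails, there is a sequence of such
$\omega$ with $q\to\infty$ and $K\defeq\kappa+1=o(\sqrt q)$. We work along
this sequence; all implied constants are absolute.

\emph{Step 1: the entries.} Let
\[
  S_0\defeq\{\ell:0.4\le\omega_\ell\le0.6\},\qquad
  A_0\defeq\{\ell:\omega_\ell\ge0.9\},
\]
and let $W$ be the set of remaining lines. From $G(\omega)=O(K)$ we get
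\[
  \sum_{\ell\in S_0}\theta_\ell^2=O(K),\qquad
  \sum_{\ell\in A_0}(1-\omega_\ell)=O(K),\qquad \omega(W)=O(K).
\]
Thus $U(\omega)=|S_0|/4+O(K)$, and so $|S_0|=N+O(K)$. By Cauchy--Schwarz,
$\sum_{S_0}\theta_\ell=o(N)$. It follows that $\omega(S_0)=N/2+o(N)$ and
$|A_0|=N/2+o(N)$.

\emph{Step 2: an even set near $S_0$.} Let $n_{S_0}(P)=1$. If
$n_{A_0}(P)\le1$, the cone inequalities force the lines of $W$ through $P$ to
have mass at least $0.3$. This happens at no more than
$(q+1)\omega(W)/0.3=O(NK)$ points. If $n_{A_0}(P)\ge2$, the lightest line of
$A_0$ through $P$ has slack at least $0.4$ there. By \eqref{eq:slack}, all the
slacks of lines of $A_0$ add up to $O(NK)$. Hence $\tau(S_0)=O(NK)$, and
\eqref{eq:tangents} gives $|Z(S_0)|=O(NK)=o(q^{3/2})$.

The stability theorem provides an even set $S$ with $|S\triangle S_0|=O(K)$.
It is non-empty, so $N\le|S|\le N+o(\sqrt q)$.

\emph{Step 3: a set that is even off $S$.} Let
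$A\defeq\{\ell\notin S:\omega_\ell>0.6\}$, and let $W'$ be the complement of
$A\cup S$. Then $|A\triangle A_0|=O(K)$ and $\omega(W')=O(K)$. Put
\[
  Z\defeq\{P\in Z(A):n_S(P)=0\},
\]
and let $f$ be $\frac13$ on $A$, zero on $S$, and $2\omega$ on $W'$. By the
cone inequalities, $f(P)\ge1$ on $Z$. Also $\norm f=N/6+o(N)$.

Fix $\ell\in A\cup W'$. It has at most $|A|/2$ points with $n_A(P)\ge3$, and
$O(K)$ points on other lines of $A\setminus A_0$. Let $P$ be any further point
of $Z\cap\ell$. The only line of $A$ through $P$ is either $\ell$ itself, or a
line of $A_0$ while $\omega_\ell\le0.6$. In both cases, the lines of
$W'\setminus\{\ell\}$ through $P$ have mass at least $0.3$. There are
therefore $O(K)$ such points, and $|Z\cap\ell|\le N/4+o(N)$.

Since $N-|S|/2=N/2+o(N)$ and $\frac14+\frac16<\frac12$, Cor.~\ref{cor:cover}
shows that $Z=\emptyset$ for large $q$.

\emph{Step 4: a codeword near $\omega$.} By Th.~\ref{th:ext}, there is an even
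set $C=A\cup S_1$ with $S_1\subseteq S$. The non-empty even sets $C$ and
$C\triangle S$ have at least $N$ elements each, and their sizes add up to
$2|A|+|S|=2N+o(N)$. So $|C|=N+o(N)$. Moreover,
\[
  E\defeq\norm{\omega-\chi_C}
  \le\sum_{\ell\in S}\big(\tfrac12+\theta_\ell\big)+O(K)=N/2+o(N).
\]
Thus Lemma~\ref{lem:face} applies. With $m$ and $C_0$ as there,
\[
  E\ge m+\sum_{\ell\in C_0}(1-\omega_\ell)\ge\tfrac23|C_0|\ge\tfrac23N-o(N),
\]
which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

For every $q=2^s$, the AWGNC pseudo-weight spectrum gap of the incidence
matrix of $\PG(2,q)$ is at least $\frac13(q+2)+c\sqrt q$. The proof does not
need the conjecture of \cite{VS} that the lightest proper minimal
pseudo-codewords have entries $0,1,2$, and it leaves that conjecture open. We
have not computed $c$.

We do not know whether the leading constant $\frac43$ in Th.~\ref{th:main} can
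be increased, as it can for the type treated in Th.~\ref{th:type}. The order
$\sqrt q$ of our second term comes from the ranges of the stability theorem
and of Th.~\ref{th:ext}. In the latter, the loss is caused by even sets with
many concurrent lines.

{\small
\begin{thebibliography}{99}

\bibitem{BSW} A.~Blokhuis, T.~Sz\H onyi, and Zs.~Weiner, ``On sets without
tangents in Galois planes of even order,'' \emph{Des.\ Codes Cryptogr.},
vol.~29, pp.~91--98, 2003.

\bibitem{Ca} L.~L. Carpenter, ``Oval designs in Desarguesian projective
planes,'' \emph{Des.\ Codes Cryptogr.}, vol.~9, pp.~51--59, 1996.

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~51, pp.~954--972, 2005.

\bibitem{Hi} J.~W.~P. Hirschfeld, \emph{Projective Geometries over Finite
Fields}, 2nd ed. Oxford University Press, 1998.

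\bibitem{KV} R.~Koetter and P.~O. Vontobel, ``Graph covers and iterative
decoding of finite-length codes,'' in \emph{Proc.\ 3rd Intern.\ Conf.\ on
Turbo Codes and Related Topics}, pp.~75--82, 2003.

\bibitem{Sh} I.~Shimada, ``Supersingular $K3$ surfaces in characteristic $2$
as double covers of a projective plane,'' \emph{Asian J.\ Math.}, vol.~8,
pp.~531--586, 2004.

\bibitem{SV} R.~Smarandache and P.~O. Vontobel, ``Pseudo-codeword analysis of
Tanner graphs from projective and Euclidean planes,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~53, 2007. arXiv:cs/0602089.

\bibitem{SW} R.~Smarandache and M.~Wauer, ``Bounds on the pseudo-weight of
minimal pseudo-codewords of projective geometry codes,'' arXiv:cs/0510049.

\bibitem{SzW} T.~Sz\H onyi and Zs.~Weiner, ``Stability of $k$ mod $p$
multisets and small weight codewords of the code generated by the lines of
$\PG(2,q)$,'' arXiv:1901.09649.

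\bibitem{VS} P.~O. Vontobel and R.~Smarandache, ``On minimal pseudo-codewords
of Tanner graphs from projective planes,'' in \emph{Proc.\ 43rd Allerton
Conf.}, 2005. arXiv:cs/0510043.

\bibitem{VSKTV} P.~O. Vontobel, R.~Smarandache, N.~Kiyavash, J.~Teutsch, and
D.~Vukobratovic, ``On the minimal pseudo-codewords of codes from finite
geometries,'' in \emph{Proc.\ IEEE Intern.\ Symp.\ Inform.\ Theory},
pp.~980--984, 2005.

\bibitem{WS} Zs.~Weiner and T.~Sz\H onyi, ``On the stability of sets of even
type,'' \emph{Adv.\ Math.}, vol.~267, pp.~381--394, 2014.

\bibitem{XF} S.-T. Xia and F.-W. Fu, ``On the minimum pseudo-codewords of LDPC
codes,'' \emph{IEEE Commun.\ Lett.}, vol.~10, pp.~363--365, 2006. See also
arXiv:cs/0606051.

\end{thebibliography}
}

\end{document}
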